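# Limits of Control Protection in Voting Systems That Combine Approval with Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fallback voting adds rankings to approval ballots. It thereby gains many computational resistances to electoral control and loses all nine immunities of approval voting. We prove general limits on what can be gained in such an exchange.

Consider random elections with $m\ge3$ candidates and $n$ voters, with i.i.d. approvals and with rankings that are uniformly random subject to the approvals. Take any voting system that is anonymous, neutral, and monotone on two-candidate elections. Let $\varepsilon$ be the probability that there is no unique winner, or that the winner can be eliminated by a first round against a single rival. We prove that the system elects the unique approval winner with probability at least $1-500\sqrt\varepsilon-11me^{-n/72}$. The exponent $1/2$ is optimal. This follows from a quantitative Arrow-type theorem for ballots carrying both grades and rankings, which needs no monotonicity.

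We also prove worst-case limits for systems on fallback ballots that are anonymous, neutral, and responsive and always elect someone. A single immunity among the 22 standard control types forces such a system to elect the approval winner whenever that candidate leads by at least three approvals. If winners are computable in polynomial time, then two immunities force two vulnerabilities, three force three, and eight force eight. The last bound is attained.

## 1 Introduction

The organizer of an election, usually called the chair, can often change its result without altering any vote, by adding, deleting, or partitioning candidates or voters. Bartholdi, Tovey, and Trick [BTT92] and Hemaspaandra, Hemaspaandra, and Rothe [HHR07] studied two defenses against such *control*. A system is *immune* if the attack never succeeds. Failing that, it is *resistant* if deciding whether the attack can succeed is NP-hard.

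Of the 22 standard control types, approval voting is immune to nine and resists four. Erdélyi, Piras, and Rothe [EPR10] showed that fallback voting, the approval-and-ranking hybrid of Brams and Sanver [BS09], has no immunity but at least 19 resistances. The count was later raised to 20 [EFRS15]. Other broadly resistant systems appear in [ENR09, HHR09, Men13]. The paper [EPR10] ends by pointing out that the immunities of approval voting have to be weighed against the resistances of the hybrid. This raises two questions. Could a better hybrid have both? And could computational hardness take the place of the lost immunities, so that an efficient chair almost never succeeds?

Our main result concerns the second question. Consider a chair who tests the winner against each rival in turn. If the winner fails to beat one of them, the chair makes this pair a first-round subelection. We study random elections in which rankings are uniform subject to the approvals, and systems that are anonymous, neutral, and monotone on two candidates. Suppose that such a system fails to elect a unique approval winner with probability $\delta$. We show that this chair succeeds, or the election has no unique winner, with probability $\Omega(\delta^2)$, up to an error of order $me^{-n/72}$. The implied constant is absolute and the exponent is optimal. So, in this model, a hybrid with few ties that overrules approval voting on a constant fraction of elections is open to a trivial attack on a constant fraction of elections, whatever resistances it has. The underlying theorem covers any finite scale of grades, correlated grades, and district-based systems.

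For the first question, we show under four basic axioms that every immunity must be one of approval voting's nine, that any one of them ties the system closely to approval voting, and that, if winners are easy to compute, any two of them force vulnerabilities.

The closest earlier results are the quantitative Arrow theorems of Kalai [Kal02], Mossel [Mos12], and Keller [Kel12]. See also [Mos10] on Condorcet winners among many candidates, and [FKKN11, MR15] on manipulation. These concern purely ranked ballots. The theorems of [Mos12, Kel12] need neither neutrality nor symmetry among voters, so ours does not subsume them. On the other hand, they assume that the whole pairwise relation is usually transitive, and their bounds depend on $m$. Applying them after conditioning on the approvals does not by itself give our result, since their conclusion allows two front-runners to be compared by an arbitrary function of the rankings.

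Exact results on independence of losing candidates are known for ranked ballots [DJL01], approval ballots [MM15, BP22], and grades [BL07]. Kruger and Sanver [KS21] prove an Arrovian impossibility for aggregating rankings and approvals jointly. Axioms have recently been used to separate control types as sets [CCF+26]. Control of random fallback elections was studied experimentally in [RS12].

Two steps of our proof have precedents. Lemma 3.9 is a version, localized at the top of a tournament, of the quadratic bound of Fox and Sudakov [FS08] relating directed triangles to distance from transitivity. Lemma 3.10 uses the Efron–Stein decomposition [ES81] in the manner of maximal-correlation bounds such as [DKS01].

Section 2 defines the control types, the voting systems, and the random model. Section 3 states and proves the results. Section 4 discusses what remains open.

## 2 Preliminaries

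### 2.1 Elections and Electoral Control

An election $(C,V)$ consists of a finite candidate set and a finite list of votes. A voting system selects a set of winners. For $S\subseteq C$, the subelection $(S,V)$ uses the votes restricted to $S$.

We use the 22 control types of [EPR10]. In constructive control (CC) the chair wants a given candidate $c$ to be the unique winner. In destructive control (DC) the chair wants to prevent this. Each goal is combined with eleven actions:

- Adding a limited (AC) or unlimited (AUC) number of candidates from a pool, or deleting a limited number of candidates other than $c$ (DC).
- Adding a limited number of voters from a pool (AV), or deleting a limited number of voters (DV).
- Partition of candidates (PC), where the winners of $(C_1,V)$ meet $C_2=C-C_1$ in a final round.
- Run-off partition of candidates (RPC), where the winners of $(C_1,V)$ meet those of $(C_2,V)$.
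- Partition of voters (PV), where the winners of $(C,V_1)$ meet those of $(C,V_2)$.

Parts may be empty, and final rounds use all votes. Each partition action has two versions. In model TP all first-round winners advance, and in model TE only unique winners do.

A system is *immune* to a type if the action can never achieve a goal that was not already achieved, and *susceptible* otherwise. A susceptible system is *resistant* if the decision problem is NP-hard and *vulnerable* if it is in P. We divide the nine immunities of approval voting [HHR07] into three groups:
$$
\begin{aligned}
\mathcal A&=\{\text{CCAC, CCAUC, DCDC, DCPC-TE, DCRPC-TE}\},\\
\mathcal B&=\{\text{DCPC-TP, DCRPC-TP}\},\\
\mathcal X&=\{\text{CCPC-TP, CCRPC-TP}\}.
\end{aligned}
$$
The problems DCPC-TE and DCRPC-TE coincide [HHM20]. As in [EPR10], they are counted separately. A system satisfies *Unique-WARP* if a unique winner is also the unique winner of every subelection containing it.

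**Definition 2.1.** A *duel* is an election with two candidates. We say that $c$ *beats* $d$ if $c$ is the unique winner of $(\{c,d\},V)$ under the system at hand. An election is *secure* if it has a unique winner and this winner beats every other candidate.

Security is a very weak requirement. If the unique winner $c$ fails to beat some $d$, the chair finds $d$ with $|C|$ winner computations. Taking $C_1=\{c,d\}$ then succeeds for DCPC-TE and DCRPC-TE, and also in model TP if $d$ beats $c$. Deleting the other $|C|-2$ candidates succeeds as well.

If no subelection with $2$ or $|C|-1$ candidates lacks a unique winner, the chair can even install a new unique winner. For PC take $C_1=\{c,d\}$, and for RPC take $C_1=C-\{d\}$.

### 2.2 Fallback Voting and Graded Votes

A *fallback vote* is a possibly empty set of approved candidates together with a ranking of that set. A candidate's *approval score* is the number of votes approving it, and approval voting elects the candidates of highest approval score.

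The *level $i$ score* of $c$ counts the votes having $c$ among their first $i$ approved candidates. *Fallback voting* finds the first level on which some score exceeds $|V|/2$ and elects the candidates of highest score on that level. If there is no such level, it elects the approval winners.

More generally, let $L$ be a finite ordered set of grades. A *graded vote* assigns a grade to each candidate and ranks all candidates consistently with their grades. Grades do not change in subelections. The case $|L|=1$ gives ordinary rankings. A system on fallback votes is a system with $L=\{0,1\}$ that ignores the order within grade $0$.

A system is *anonymous* if the order of the votes is irrelevant, and *neutral* if it commutes with every renaming of the candidates. It is *monotone on duels* if $c$ continues to beat $d$ whenever one vote changes so that $c$'s grade does not drop, $d$'s grade does not rise, and $c$ does not move from above $d$ to below $d$. Approval voting, fallback voting, and every system that decides duels by majority are monotone on duels.

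**Definition 2.2.** A system on fallback votes is *regular* if it is anonymous and neutral, elects at least one candidate whenever $C\neq\emptyset$, and is *responsive*: adding a vote that approves only a current winner makes that candidate the unique winner.

Approval voting is regular. So is fallback voting, since the extra vote raises all scores of that winner, preserves its majorities, and gives no rival a new majority.

### 2.3 Random Elections

The *grade vector* $x_c\in L^n$ lists the grades that the $n$ voters give to $c$. For a distribution $\nu$ on $L^n$, a *$\nu$-random election* is generated as follows. The candidates' grade vectors are drawn independently from $\nu$. Each voter then independently orders the candidates within each grade uniformly at random. Note that $\nu$ may correlate the voters.

If $L=\{0,1\}$ and all approvals are independent with probability $p$, we speak of a *$p$-random election*.

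A system is *$N$-symmetric* for $\nu$ if there is a group $G$ of permutations of the voters that preserves both $\nu$ and the outcome of every duel, and whose orbits all have at least $N$ elements. For an anonymous system and exchangeable $\nu$, we may take $N=n$. District-based systems are $N$-symmetric if the voters within each district are interchangeable and every district has at least $N$ voters.

A *grading rule* elects the candidates maximizing $\varphi(x_c)$, for some fixed $\varphi:L^n\to\mathbb R$. Such a rule ignores the order within grades and satisfies Unique-WARP. Approval voting and range voting are examples.

## 3 Results

### 3.1 Overview

Our main theorem says that a symmetric system whose elections are usually secure is close to a grading rule.

**Theorem 3.1.** Let $m\ge3$. Let $\mathcal E$ be a system on graded votes that is neutral on duels and $N$-symmetric for $\nu$. Let $\varepsilon$ be the probability that a $\nu$-random election with $m$ candidates and $n$ voters is not secure. Then there is a function $\varphi:L^n\to\mathbb R$ such that, with probability at least
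$$
1-500\sqrt\varepsilon-11\,m\,\frac nN\,e^{-N/72},
$$
$\mathcal E$ has a unique winner and this winner is the unique maximizer of $\varphi(x_c)$.

No axiom is imposed on elections with more than two candidates. Ties have to be counted in $\varepsilon$: a system could elect the Condorcet winner when there is one and declare a complete tie otherwise.

**Corollary 3.2.** Let $m\ge3$ and $L=\{0,1\}$, let $\nu$ be exchangeable, and let $\mathcal E$ be anonymous, neutral, and monotone on duels. Define $\varepsilon$ as above. Then $\mathcal E$ and approval voting have the same unique winner with probability at least $1-500\sqrt\varepsilon-11me^{-n/72}$.

Section 3.5 shows that the square root is optimal. It also shows that, in large $p$-random elections, a winner far down the approval order is rarely secure.

The worst-case results are as follows.

**Theorem 3.3.** Let $\mathcal E$ be regular and immune to at least one of the 22 control types. Then all its immunities lie in $\mathcal A\cup\mathcal B\cup\mathcal X$. Moreover, a candidate whose approval score exceeds every other by at least three is the unique $\mathcal E$ winner.

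If, in addition, tripling all votes never changes the winners, then $\mathcal E$ agrees with approval voting whenever the latter has a unique winner.

**Theorem 3.4.** A regular system with polynomial-time winner determination has the vulnerabilities listed in Table 1. In particular, for each $i\in\{2,3,8\}$, having at least $i$ immunities forces at least $i$ vulnerabilities. Some such system has nine immunities, five resistances, and eight vulnerabilities.

| Immune to | Vulnerable to |
|---|---|
| a type in $\mathcal A$ | DCAUC, CCPC-TE, CCRPC-TE |
| a type in $\mathcal A$ and a type in $\mathcal X$ | the three above, DCAC, CCDC, DCAV, DCDV, DCPV-TE |
| no type in $\mathcal A$, but DCPC-TP or a type in $\mathcal X$ | DCPC-TE, DCRPC-TE |
| no type in $\mathcal A$, but a type in $\mathcal B$ and a type in $\mathcal X$ | DCPC-TE, DCRPC-TE, DCDC |

*Table 1: Vulnerabilities forced by immunities in regular systems with polynomial-time winner determination.*

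### 3.2 Susceptibility

We first identify the immunities that can occur.

**Lemma 3.5.** Every regular system is susceptible to the 13 types outside $\mathcal A\cup\mathcal B\cup\mathcal X$.

**Proof.** Consider elections in which each vote approves at most one candidate. By anonymity and neutrality, two candidates of equal score both win or both lose. If a winner $c$ had a lower score than some $d$, adding votes for $c$ until their scores agree would make $c$ the unique winner, which is impossible. So the system agrees with approval voting on these elections and their subelections. We describe them by their score vectors.

Moving back and forth between $(1,1)$, $(2,1)$, and $(2,2)$ gives the four types of adding and deleting voters. Deleting or adding the first candidate of $(2,1)$ gives CCDC, DCAC, and DCAUC. In $(1,1,1)$, putting two candidates into $C_1$ gives CCPC-TE and CCRPC-TE. Splitting $(5,4,3)$ into $(3,4,0)$ and $(2,0,3)$ makes the second candidate win instead of the first, which gives all four types of voter partition. ∎

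**Lemma 3.6.** Let $\mathcal E$ be regular.

1. Immunity to a type in $\mathcal A$ implies Unique-WARP.
2. Immunity to a type in $\mathcal A\cup\mathcal B$ implies property (W): a unique winner is a winner of every subelection containing it.
3. Immunity to a type in $\mathcal X$ implies property (K): if $c$ is the unique winner of $(S,V)$ and $d\notin S$, then a unique winner of $(\{c,d\},V)$ is the unique winner of $(S\cup\{d\},V)$.

**Proof.** Suppose that $c\in S\subseteq C$ wins $(C,V)$ uniquely but does not win $(S,V)$ uniquely. Adding $C-S$, deleting $C-S$, and choosing $C_1=S$ show susceptibility to every type in $\mathcal A$. If $c$ is not even a winner of $(S,V)$, then $C_1=S$ also works in model TP. This proves the first two parts.

For the third, the partition $(S,\{d\})$ has final round $\{c,d\}$, with or without run-off. By immunity, a unique winner of this round already wins $S\cup\{d\}$ uniquely. ∎

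By induction, (K) implies that a candidate who beats all others is the unique winner.

**Proof of Theorem 3.3.** Lemma 3.5 gives the first assertion. By Lemma 3.6, (W) or (K) holds.

Say that $c$ *crushes* $d$ if $c$ beats $d$ after a vote approving only $d$ is added. By responsiveness, crushing implies beating. We claim that crushing has no cycles.

Under (W), consider the subelection on the candidates of a cycle, and let $d$ be a winner. After an extra vote for $d$, it is the unique winner and hence a winner of each of its duels. So nobody on the cycle crushes $d$, a contradiction.

Under (K), suppose that $c_1$ beats $c_2$, $c_2$ beats $c_3$, and so on, and that $c_j$ beats $c_1$. Inserting the candidates in the order $c_j,\dots,c_1$ shows that $c_1$ is the unique winner among them. Rotating the cycle shows the same for $c_2$, again a contradiction.

Next we show that a lead of at least two approvals decides a duel. Describe a duel between $c$ and $d$ by $(s_1,s_2,t_1,t_2,s_0)$. These numbers count the votes approving both with $c$ first, both with $d$ first, only $c$, only $d$, and neither.

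Suppose that $t_2\ge t_1+2$ and yet $c$ is a winner. Put $t=t_2-1\geq1$. By responsiveness, $c$ beats $d$ at $(s_1,s_2,t,t+1,s_0)$. Thus $c$ crushes $d$ at $(s_1,s_2,t,t,s_0)$.

Place $M=s_1+s_2+2t+s_0$ candidates on a circle, and form a vote whose approvals follow the cyclic word
$$1^{s_1+s_2+1}\,0^{s_0+1}\,(10)^{t-1}.$$
The $s_1+s_2$ adjacent approved pairs form a path. We can therefore rank the approved candidates so that the earlier candidate is preferred in exactly $s_1$ of these pairs. Let $V$ consist of the $M$ rotations of this vote. The duel between each candidate and its successor is then $(s_1,s_2,t,t,s_0)$. This is a crushing cycle, which is impossible.

Finally, let $c$ lead everyone by at least three approvals. Under (K), $c$ is the unique winner because it beats everyone. Under (W), suppose that some $d\ne c$ wins. One extra vote makes $d$ the unique winner, and hence a winner of its duel with $c$. But $c$ still leads by at least two, a contradiction. ∎

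Fallback voting can overrule a lead of three. If four voters approve $c$ and $d$ in this order and three approve only $d$, then $c$ wins. The 22 susceptibilities proved in [EPR10] are thus a special case of Theorem 3.3.

### 3.3 Vulnerability

**Lemma 3.7.** The entries of Table 1 are correct.

**Proof.** Susceptibility follows from Lemma 3.5 in the first two rows and from the hypothesis in the last two. It remains to give algorithms. Let $c$ be the distinguished candidate.

*Row 1.* Unique-WARP holds. For DCAUC it therefore suffices to try adding the whole pool.

For CCPC-TE and CCRPC-TE, try $C_1=C-\{c\}$. If this fails, then $(C-\{c\},V)$ has a unique winner $d$ whom $c$ does not beat. By Unique-WARP, $c$ uniquely wins no subelection containing $d$, while $d$ uniquely wins every subelection containing $d$ but not $c$. In every partition, therefore, either $c$ is eliminated in a first round with $d$, or $d$ reaches the final round. So no partition succeeds.

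*Row 2.* By Unique-WARP and (K), $c$ is the unique winner exactly when it beats every rival. This solves DCAC and CCDC directly.

For DCAV and DCDV, try each rival $d$. The votes have only five possible restrictions to $\{c,d\}$. By anonymity, it suffices to enumerate how many votes of each kind are added or deleted.

For DCPV-TE, if $c$ is not the unique winner, then $(V,\emptyset)$ succeeds. Otherwise $c$ wins every final round it reaches. We must then decide whether there are a partition and rivals $d_1,d_2$ such that $c$ fails to beat $d_i$ in $V_i$ for $i=1,2$. There are at most 16 fallback votes on $\{c,d_1,d_2\}$, so enumeration again takes polynomial time.

*Row 3.* We first establish property (H): a unique winner $c$ who beats all rivals uniquely wins every subelection containing it. This is immediate from (K). Under immunity to DCPC-TP, the choice $C_1=\{c,d\}$ shows that $c$ uniquely wins $(C-\{d\},V)$, and (H) follows by induction.

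By (H), both problems have answer "no" if $c$ is the unique winner and beats all rivals. Otherwise $C_1=C$ or some $C_1=\{c,d\}$ succeeds.

*Row 4.* Row 3 applies, so only DCDC remains. Try deleting nobody and, if the budget is positive, each single rival. Suppose that the budget is positive and all these attempts fail. Then, for every rival $d$, the partition $(C-\{d\},\{d\})$ has final round $\{c,d\}$. By immunity to a type in $\mathcal B$, $c$ beats $d$. By (H), the answer is "no". ∎

The following system shows that the second row is optimal.

**Construction 3.8.** Let $T$ be the set of approval winners. Call $c\in T$ *marked* if $|T|\ge3$ and, for each $d\in T-\{c\}$, exactly one vote approving both prefers $d$, while at least two such votes prefer $c$. At most one candidate is marked. The system elects the unmarked members of $T$.

**Proof of Theorem 3.4.** A system with an immunity in $\mathcal A$ has three vulnerabilities by row 1. A system with none in $\mathcal A$ falls under row 3 if it has two immunities, and under row 4 if it has three. Eight immunities include one in $\mathcal A$ and one in $\mathcal X$, so row 2 applies.

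The system of Construction 3.8 is regular, runs in polynomial time, and has the same unique winners as approval voting. It therefore satisfies Unique-WARP and is immune to $\mathcal A\cup\mathcal B$. In model TP, a first round containing $i$ members of $T$ promotes at least $\min(i,2)$ of them. So a candidate partition produces the unique winner $c$ only if $T=\{c\}$. This gives immunity to $\mathcal X$.

If all votes follow one fixed order, nobody is marked in any subelection. Hence the system inherits approval voting's four resistances to constructive voter control [HHR07].

For DCPV-TP, we reduce from Exact Cover by Three-Sets. Let $S_1,\dots,S_s$ be three-element subsets of $B$, where $|B|=3q$ and $q\ge3$. The candidates are $B\cup\{c,d\}$. For each $i$, one vote approves $B\cup\{c\}$ in the order $S_i,\ c,\ B-S_i$. One more vote approves only $c$, and $s$ votes approve only $d$.

As the unique approval winner, $c$ wins every final round it reaches. So it must lose in both parts. Only $d$ can outscore $c$ in a part, and it cannot do so in both. Hence $c$ must be marked in some part. The approval winners of that part include a member of $B$, and hence all of $B$. The marking condition then says that the sets $S_i$ in that part form an exact cover.

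Conversely, let $V_1$ consist of the $q$ votes of an exact cover. Then $c$ is marked in $V_1$ and is outscored by $d$ in $V_2$. ∎

### 3.4 Candidate Control in Random Elections

We now prove Theorem 3.1. We order candidates by their chance of beating a random opponent. We show that duels nearly respect this order near its top, and then that this is possible only if the order is nearly determined by the grades.

A *type* is a triple $z=(x,u,\xi)\in L^n\times(0,1)^n\times(0,1)$. Let $\mu$ be the product of $\nu$ and the uniform distributions. We generate a $\nu$-random election by giving the candidates independent types. Voter $i$ orders them by $x_i$ and, within a grade, by $u_i$. The coordinate $\xi$ serves only to break ties in the analysis. We ignore null sets throughout.

Write $z\succ z'$ if a candidate of type $z$ beats one of type $z'$. By neutrality, this relation is well defined and asymmetric. Define
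$$
\ell(z)=\mu\{z':z\not\succ z'\},\qquad
r(z)=\mu\{\ell<\ell(z)\}+\xi\,\mu\{\ell=\ell(z)\}.
$$
Then $r$ is uniform on $[0,1]$, and $r(z)<r(z')$ implies $\ell(z)\le\ell(z')$. The *leader* of an election is the candidate with the smallest $r$.

The two kinds of disagreement between $r$ and $\succ$ are measured by
$$
\alpha(z)=\mu\{z':r(z')<r(z),\ z\succ z'\},\qquad
\beta(z)=\mu\{z':r(z')>r(z),\ z\not\succ z'\}.
$$
Thus $\ell=r+\beta-\alpha$. The group $G$ acts on types by permuting the coordinates of $x$ and $u$. It preserves $\mu$ and $\succ$, and hence also $\ell,r,\alpha,\beta$.

Put $k=m-1\ge2$ and
$$
h(t)=m(1-t)^k,\qquad
\gamma(z)=\min\Big\{1,\ \frac{k\max\{\alpha(z),\beta(z)\}}{1-r(z)}\Big\}.
$$
The leader's type $z^*$ has density $h(r(z))$ with respect to $\mu$.

**Lemma 3.9.** $\mathbb E[\gamma(z^*)^2]\le32\varepsilon$.

**Proof.** Some candidate beats all others with probability $\mathbb E[h(\ell)]\ge1-\varepsilon$. Also $\mathbb E[h(r)]=1$. Put
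$$y_\theta=(1-\theta)r+\theta\ell,\qquad \omega(z)=-\int_0^1h'(y_\theta(z))\,d\theta\ge0,$$
and let $U=\{(z,z'):r(z)<r(z'),\ z\not\succ z'\}$.

Integrating with respect to $\mu\times\mu$, we have $\mathbb E[\omega\beta]=\int_U\omega(z)$. By asymmetry, $\mathbb E[\omega\alpha]\le\int_U\omega(z')$. Therefore
$$
\varepsilon\ \ge\ \mathbb E[h(r)-h(\ell)]\ =\ \mathbb E[\omega(\beta-\alpha)]\ \ge\ \int_U\big(\omega(z)-\omega(z')\big).\tag{1}
$$
For $(z,z')\in U$, put $s=r(z')-r(z)>0$. Then
$$
\omega(z)-\omega(z')=\int_0^1\!\int_{y_\theta(z)}^{y_\theta(z')}h''(t)\,dt\,d\theta,
\qquad y_\theta(z')-y_\theta(z)\ge(1-\theta)s.\tag{2}
$$
The function $h''$ is nonnegative and nonincreasing on $[0,1]$. We estimate the last integral in (1) in two ways.

*First, fix $z$.* Write $r=r(z)$ and $\beta=\beta(z)$, and assume $\beta>0$. We have $y_\theta(z)\le r+\theta\beta$ and $r+\beta\le1$. So the inner integral in (2) is at least
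$$\int_{\theta\beta}^{\theta\beta+(1-\theta)\min\{s,\beta\}}h''(r+t)\,dt,$$
which is nondecreasing in $s$. The types $z'$ with $(z,z')\in U$ have measure $\beta$, and $s$ has density at most one. Their contribution to (1) is therefore at least
$$
\int_0^\beta\!\int_0^1\!\int_{\theta\beta}^{\theta\beta+(1-\theta)s}h''(r+t)\,dt\,d\theta\,ds
\ \ge\ \beta^2\int_0^1h''(r+\beta y)\,y(1-y)\,dy.
$$
For the inequality, substitute $t=\beta y$ and keep only the region $\theta<y<s/\beta$.

With $b=\beta/(1-r)$, the last expression equals
$$h(r)\,k(k-1)\,b^2\int_0^1(1-by)^{k-2}y(1-y)\,dy.$$
Let $\tau=\min\{1,1/(kb)\}$. For $y\le\tau$, both $1-y$ and $(1-by)^{k-2}$ are at least $1-y/\tau$, the latter by Bernoulli's inequality. The integral is thus at least $\int_0^\tau y(1-y/\tau)^2dy=\tau^2/12$. Since $k(k-1)\ge k^2/2$, inequality (1) gives
$$
\mathbb E\Big[h(r)\min\Big\{1,\frac{k\beta}{1-r}\Big\}^2\Big]\le24\varepsilon.\tag{3}
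$$

*Second, fix $z'$ with $\alpha(z')>\beta(z')$.* Now write $r=r(z')$ and $\alpha=\alpha(z')$. Here $y_\theta(z')\le r$, so (2) gives $\omega(z)-\omega(z')\ge s\,h''(r)/2$. The types $z$ with $(z,z')\in U$ have measure at least $\alpha$. They contribute at least
$$\frac{h''(r)\alpha^2}{4}\ge\frac{h(r)}8\Big(\frac{k\alpha}{1-r}\Big)^2.$$
Hence $\mathbb E[h(r)\gamma^2\mathbf 1_{\alpha>\beta}]\le8\varepsilon$. Using (3) on the event $\alpha\le\beta$ completes the proof. ∎

Call $u\in(0,1)^n$ *spread* if, in every orbit of $G$, at least a quarter of its coordinates are at most $1/3$ and at least a quarter are at least $2/3$. By Hoeffding's inequality, the probability that some candidate's vector is not spread is at most
$$\Delta=2m\,\frac nN\,e^{-N/72}.$$

For a square-integrable function $F(v,\xi)$ on $(0,1)^n\times(0,1)$, let $P_uF$ be its conditional expectation given the $n$ bits $\mathbf 1[v_i>u_i]$. The next lemma says that these comparisons cannot approximate $F$ well for all permuted copies of $u$ at once.

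**Lemma 3.10.** If $u$ is spread and $\pi$ is uniform in $G$, then
$$\mathbb E_\pi\|F-P_{\pi u}F\|_2^2\ge\tfrac18\operatorname{Var}F.$$

**Proof.** Start with one variable $v$. On mean-zero functions, conditioning on $\mathbf 1[v>t]$ is the orthogonal projection $R_t$ onto the unit vector
$$\psi_t(v)=\frac{\mathbf 1[v>t]-(1-t)}{\sqrt{t(1-t)}}.$$
For $s\le1/3$ and $t\ge2/3$,
$$\langle\psi_s,\psi_t\rangle=\sqrt{\frac{s(1-t)}{(1-s)t}}\le\frac12,$$
so $\|R_s+R_t\|\le3/2$. Each orbit $O$ contains at least $|O|/4$ disjoint pairs consisting of a small and a large coordinate of $u$. Hence
$$
\Big\|\frac1{|O|}\sum_{j\in O}R_{u_j}\Big\|\le\frac78.\tag{4}
$$

Write $F=\sum_SF_S$ for the orthogonal Efron–Stein decomposition. Here $F_S$ depends only on the variables in $S$ and has mean zero in each of them. The projection $P_{\pi u}$ is a tensor product of one-variable conditional expectations, so it preserves each component space. It annihilates $F_S$ if $S$ contains $\xi$.

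For any other nonempty $S$, choose a variable $v_i$ in $S$. Applying only the $i$th tensor factor to $F_S$ gives an upper bound on $\|P_{\pi u}F_S\|_2^2$. Moreover, $(\pi u)_i=u_j$ with $j$ uniform in the orbit of $i$. By (4), $\mathbb E_\pi\|P_{\pi u}F_S\|_2^2\le\frac78\|F_S\|_2^2$.

Sum over $S\neq\emptyset$ and use $\|F-P_{\pi u}F\|_2^2=\|F\|_2^2-\|P_{\pi u}F\|_2^2$. ∎

**Lemma 3.11.** Keep all grade vectors and independently redraw $(u,\xi)$ for every candidate. Then the leader changes with probability at most $32\sqrt{32\varepsilon}+2\Delta$.

**Proof.** Let $F_t=\mathbf 1[r>t]$, a function on types, and put $Q(t)=\mathbb E_x\operatorname{Var}(F_t\mid x)$.

Fix $z=(x,u,\xi)$ with $u$ spread, and let $t=r(z)$. For $\pi\in G$, put $B_\pi(z')=\mathbf 1[\pi z\succ z']$. By invariance,
$$\|F_t-B_\pi\|_2^2=\alpha(z)+\beta(z).$$
Once the grade vector of $z'=(x',v,\xi')$ is fixed, $B_\pi$ depends only on the bits $\mathbf 1[v_i>(\pi u)_i]$. Among functions of these bits, the conditional expectation is the best approximation to $F_t(x',\cdot,\cdot)$. Applying Lemma 3.10 for each $x'$ and averaging gives
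$$
Q(r(z))\le8\big(\alpha(z)+\beta(z)\big).\tag{5}
$$

Let $r_c$ and $r'_c$ be the old and new values of candidate $c$. They are independent and identically distributed given $x_c$, so $\Pr[r'_c\le t<r_c]=Q(t)$ for every $t$.

By symmetry between the two draws, the probability that the leader changes is at most twice the probability that it changes and $\min_c r'_c\le\min_c r_c$. Condition on the identity of the old leader and on its type $z^*$, and put $t=r(z^*)$. The other candidates are then independent, each conditioned on $r_c>t$. The event in question requires $r'_c\le t$ for one of them. Its conditional probability is therefore at most $\min\{1,kQ(t)/(1-t)\}$.

By (5), this is at most $16\gamma(z^*)$ if the leader's vector is spread. Lemma 3.9 and the Cauchy–Schwarz inequality give $\mathbb E[\gamma(z^*)]\le\sqrt{32\varepsilon}$. The claim follows. ∎

**Proof of Theorem 3.1.** Let $-\varphi(x)$ be the smallest median of $r(x,u,\xi)$ over uniform $(u,\xi)$.

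Condition on all grade vectors, and let $p_c$ be the probability that $c$ is the leader. Redrawing changes the leader with probability $D=1-\sum_cp_c^2$.

Suppose that $p_c>3/4$ for some $c$. Then $c$ uniquely maximizes $\varphi$. Indeed, if $\varphi(x_d)\ge\varphi(x_c)$ for some $d\neq c$, then by independence
$$r_c\ge-\varphi(x_c)\ge-\varphi(x_d)\ge r_d$$
would hold with probability at least $1/4$. So the leader fails to be the unique maximizer with probability $1-p_c\le D$.

If instead all $p_c\le3/4$, then $\sum_cp_c^2\le(3/4)^2+(1/4)^2$, so $D\ge3/8$. In both cases the failure probability is at most $8D/3$. By Lemma 3.11, the unconditional failure probability is at most
$$\tfrac83\big(32\sqrt{32\varepsilon}+2\Delta\big).$$

Next, given $z^*$, a union bound shows that the leader fails to beat some rival with probability at most $\gamma(z^*)$. This event therefore has probability at most $\sqrt{32\varepsilon}$. If the election is secure and the leader beats everyone, then the leader is the unique winner.

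Altogether, the conclusion of the theorem fails with probability at most
$$
\varepsilon+\frac{259}3\sqrt{32\varepsilon}+\frac{16}3\Delta
\ \le\ 500\sqrt\varepsilon+11\,m\,\frac nN\,e^{-N/72}.\qquad∎
$$

**Proof of Corollary 3.2.** Take $G$ to be the full symmetric group. The function $\varphi$ just constructed is $G$-invariant, so it depends only on the approval score. Raise one coordinate of $x$ while keeping $u$ and $\xi$ fixed. By monotonicity, $\ell$ does not increase, and hence neither does $r$. So $\varphi$ is nondecreasing in the approval score, and a unique maximizer of $\varphi$ is the unique approval winner. ∎

### 3.5 Large Electorates

We first show that the exponent in Theorem 3.1 and Corollary 3.2 cannot be improved.

**Proposition 3.12.** For each $\eta\in(0,1]$ there is a system on fallback votes, anonymous, neutral, and monotone on duels, with the following property. In $\frac12$-random elections with three candidates and sufficiently many voters, $\varepsilon=O(\eta^2)$, but the system differs from every grading rule with probability $\Omega(\eta)$. The implied constants are absolute.

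**Proof.** Divide the possible approval scores into consecutive intervals of length $\eta\sqrt n$. Let $T$ be the set of candidates in the highest occupied interval. Elect the member of $T$ who defeats all other members by pairwise majority, where voters approving neither candidate abstain. If there is none, elect $T$. This system has the three required properties.

An election is secure unless all three candidates share an interval or some majority comparison is tied. By the central limit theorem, this has probability $O(\eta^2)+o(1)$.

At least $1/\eta$ intervals lie within $[n/2,n/2+3\sqrt n]$. Each contains the scores of the first two candidates with probability $\Omega(\eta^2)$. Independently, the third score is below $n/2$ with probability tending to $1/2$. So $|T|=2$ with probability $\Omega(\eta)$. Also, with probability $1-o(1)$, every pair has at least $n/5$ common approvers.

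Given approvals with both properties, the majority margin within $T$ is a fixed number of absolute value at most $\sqrt n$, plus a sum of at least $n/5$ independent fair signs. Each member of $T$ thus wins with probability bounded below by an absolute positive constant. So every function of the grades errs with probability $\Omega(\eta)$. ∎

Corollary 3.2 yields at most a small constant probability of insecurity. For systems that depart further from approval voting, the next result brings this probability close to one.

**Theorem 3.13.** There is an absolute constant $K$ with the following property. Let $\mathcal E$ be anonymous, neutral, and monotone on duels, and fix $p\in(0,1)$, $m\geq3$, and $j\ge1$. In $p$-random elections, as $n\to\infty$, the probability that the election is secure and at least $j$ rivals have at least as many approvals as the winner is at most $K/\sqrt j+o(1)$.

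**Proof.** Fix a candidate $c$. For a rival $d$ and $g\in\{0,1\}$, let $M_{g,d}$ be the majority margin of $c$ over $d$ among voters who give both the grade $g$.

Suppose that $d$ has at least as many approvals as $c$ and that $M_{0,d},M_{1,d}\le0$. Then changes favorable to $c$ transform the duel into its mirror image, up to the order of the votes. If $c$ beat $d$, monotonicity, anonymity, and neutrality would imply that $d$ also beats $c$. So $c$ does not beat $d$.

By the central limit theorem, the standardized approval scores and margins converge jointly to a Gaussian vector. The scores are uncorrelated with each other and with the margins. Margins for different grades are uncorrelated. Distinct margins for the same grade $g$ have correlation $\rho_g$, where $\rho_1=p/3$ and $\rho_0=(1-p)/3$. The limiting margins can therefore be written as
$$\sqrt{\rho_g}\,Y_g+\sqrt{1-\rho_g}\,Y_{g,d},$$
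with standard normal variables that are independent of each other and of the scores.

Let $\bar\Phi$ be the standard normal upper tail. Since $\rho_g\le1/3$, given $Y_0$ and $Y_1$, both margins against $d$ are negative with probability at least
$$
\bar\Phi\big(|Y_0|/\sqrt2\big)\,\bar\Phi\big(|Y_1|/\sqrt2\big)\ge\kappa\, e^{-(Y_0^2+Y_1^2)/3},
$$
for an absolute $\kappa>0$. These events are conditionally independent for different $d$. The variable $e^{-(Y_0^2+Y_1^2)/2}$ is uniform on $[0,1]$. So $c$ avoids these events against $i$ specified rivals with probability at most
$$\int_0^1e^{-i\kappa w^{2/3}}\,dw=O(i^{-3/2}).$$

In the limit, exactly $i$ rivals outscore $c$ with probability $1/m$, independently of the margins. All events involved have boundaries of Gaussian measure zero. Summing over $c$ and over $i\ge j$ proves the theorem. ∎

Fallback voting itself exhibits both extremes.

**Proposition 3.14.** Consider fallback voting in $p$-random elections, with $p$ fixed.

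1. If $0<p<1/2$ and $m$ is fixed, then with probability tending to one as $n\to\infty$, the election is secure and the approval winner wins.
2. If $1/2<p<1$, then the probability that there is a unique winner and some rival beats it tends to one as first $n\to\infty$ and then $m\to\infty$.

**Proof.** In a duel, a vote contributes to a given candidate's level 1 score with probability $p-p^2/2<1/2$. So, for fixed $m$ and with probability $1-o(1)$, all duels are decided by the approval scores, and these scores are distinct. If $p<1/2$, then with probability $1-o(1)$ nobody has a majority on any level. This proves the first part.

Let $p>1/2$. A vote contributes to a given level $i$ score with probability $\mathbb E[\min\{i,B\}]/m$, where $B$ is binomial with parameters $m$ and $p$. Put $j=\lfloor m/2\rfloor+1$. This probability is below $1/2$ for $i<j$. For $i=j$ and large $m$ it exceeds $1/2$, since $\Pr[B<j]$ is exponentially small in $m$. So with probability $1-o(1)$ the election is decided on level $j$.

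Consider each candidate's pair of approval score and level $j$ score. By exchangeability and the central limit theorem, the normalized differences between these pairs converge to the differences between $m$ independent standard bivariate normal pairs with some correlation $\rho_m$. In particular, the winner is unique with probability $1-o(1)$.

Represent a vote by independent uniform utilities, with approval above $1-p$. As $m\to\infty$, the indicator of counting on level $j$ converges in probability to the indicator of utility above $1/2$. Hence $\rho_m\to\sqrt{(1-p)/p}<1$.

With probability tending to one, each coordinate of the normal pairs has maximum $(1+o(1))\sqrt{2\ln m}$, while the largest coordinate sum is $(\sqrt{2+2\rho_m}+o(1))\sqrt{2\ln m}$. So no candidate maximizes both coordinates, and the approval winner beats the fallback winner. ∎

## 4 Conclusions and Open Questions

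The loss of immunities in fallback voting is shared by every regular system that ever overrules an approval lead of three. Among regular systems with polynomial-time winner determination, one without vulnerabilities has at most one immunity. One with all nine immunities must keep eight of approval voting's nine vulnerabilities.

In the random elections considered here, resistance to candidate partition cannot replace immunity. Under the hypotheses of Theorem 3.1, and once its additive error is small, a system that has few ties and withstands even the simplest partition attack must be close to a grading rule.

Several questions remain. Theorem 3.1 assumes symmetry among voters. Without it, dictatorial tie-breaking within classes of grade vectors must be allowed, and we do not know whether a bound independent of $m$ survives. The theorem also assumes uniform rankings within grades, and it says nothing about voter control or about deletion with a small budget. Finally, we have not determined whether the bounds for two and three immunities in Theorem 3.4 are attained, or whether one immunity, necessarily to DCRPC-TP, is compatible with having no vulnerability.

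## References

[BL07] M. Balinski and R. Laraki. A theory of measuring, electing, and ranking. *Proceedings of the National Academy of Sciences* 104, 2007.

[BP22] F. Brandl and D. Peters. Approval voting under dichotomous preferences: A catalogue of characterizations. *Journal of Economic Theory* 205, 2022.

[BS09] S. Brams and R. Sanver. Voting systems that combine approval and preference. In *The Mathematics of Preference, Choice and Order*. Springer, 2009.

[BTT92] J. Bartholdi, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 1992.

[CCF+26] M. Chavrimootoo, I. Clingerman, E. Ferland, E. Gibson, L. Hemaspaandra, Q. Luu, D. Narváez, and Y. Wang. Axiomatic tools for separating electoral control types, with applications to concrete systems. arXiv:2606.12039, 2026.

[DJL01] B. Dutta, M. Jackson, and M. Le Breton. Strategic candidacy and voting procedures. *Econometrica* 69, 2001.

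[DKS01] A. Dembo, A. Kagan, and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 2001.

[EFRS15] G. Erdélyi, M. Fellows, J. Rothe, and L. Schend. Control complexity in Bucklin and fallback voting: A theoretical analysis. *Journal of Computer and System Sciences* 81, 2015.

[ENR09] G. Erdélyi, M. Nowak, and J. Rothe. Sincere-strategy preference-based approval voting fully resists constructive control and broadly resists destructive control. *Mathematical Logic Quarterly* 55, 2009.

[EPR10] G. Erdélyi, L. Piras, and J. Rothe. Control complexity in fallback voting. arXiv:1004.3398, 2010.

[ES81] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9, 1981.

[FKKN11] E. Friedgut, G. Kalai, N. Keller, and N. Nisan. A quantitative version of the Gibbard–Satterthwaite theorem for three alternatives. *SIAM Journal on Computing* 40, 2011.

[FS08] J. Fox and B. Sudakov. Unavoidable patterns. *Journal of Combinatorial Theory, Series A* 115, 2008.

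[HHM20] E. Hemaspaandra, L. Hemaspaandra, and C. Menton. Search versus decision for election manipulation problems. *ACM Transactions on Computation Theory* 12, 2020.

[HHR07] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence* 171, 2007.

[HHR09] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Hybrid elections broaden complexity-theoretic resistance to control. *Mathematical Logic Quarterly* 55, 2009.

[Kal02] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics* 29, 2002.

[Kel12] N. Keller. A tight quantitative version of Arrow's impossibility theorem. *Journal of the European Mathematical Society* 14, 2012.

[KS21] J. Kruger and R. Sanver. An Arrovian impossibility in combining ranking and evaluation. *Social Choice and Welfare* 57, 2021.

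[Men13] C. Menton. Normalized range voting broadly resists control. *Theory of Computing Systems* 53, 2013.

[MM15] F. Maniquet and P. Mongin. Approval voting and Arrow's impossibility theorem. *Social Choice and Welfare* 44, 2015.

[Mos10] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis* 19, 2010.

[Mos12] E. Mossel. A quantitative Arrow theorem. *Probability Theory and Related Fields* 154, 2012.

[MR15] E. Mossel and M. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica* 35, 2015.

[RS12] J. Rothe and L. Schend. Control complexity in Bucklin, fallback, and plurality voting: An experimental approach. arXiv:1203.3967, 2012.
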